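# The optimal Ky Fan perturbation constant for a low-rank matrix under noise of unknown spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat A=A+E$, where $A$ has known rank $r$ and $E$ is an arbitrary matrix of unknown size. The truncated singular value decomposition estimates $A$ with Ky Fan $k$-norm error at most $3\|E_r\|_{(k)}\le 3r\|E\|$, where $E_r$ is the best rank-$r$ approximation of $E$. We ask how far another estimator can lower the factor 3. For bounds in terms of $r\|E\|$ and $k\ge 3r$, we determine the optimal factor exactly. It is a number $2+\kappa$ with $0.074<\kappa\le0.075$, the same for every $r$, and firm thresholding attains it. For bounds in terms of $\|E_r\|_{(k)}$, a data-driven soft thresholding has factor $5/2$, so for $k\ge3r$ the optimal factor lies between $2+\kappa$ and $5/2$. The same soft thresholding has factor 2 under the Schatten-$q$ norms with $2\le q<\infty$, which is optimal as the dimensions grow relative to $r$.

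**Keywords:** singular value shrinkage; Ky Fan norm; perturbation theory; unknown noise level; low-rank matrix estimation

**Mathematics Subject Classification:** 15A42, 15A60, 65F55

## 1. Introduction

Recovering a low-rank matrix from a perturbed copy is a basic task in statistics and numerical analysis. Consider the model
$$\hat A=A+E\in\mathbb R^{d_1\times d_2},\qquad \hat A=\sum_i\hat\sigma_i\hat u_i\hat v_i^T,$$
where $\operatorname{rank}(A)\le r\le d_1\wedge d_2$, the matrix $E$ is arbitrary, and the sum is any singular value decomposition (SVD). Singular values are in decreasing order and are extended by zeros. We write $\|M\|_{(k)}=\sum_{i\le k}\sigma_i(M)$ for the Ky Fan norm, and $\|M\|$, $\|M\|_*$, $\|M\|_q$ for the spectral, nuclear and Schatten-$q$ norms. The best rank-$r$ approximation of $M$ is $M_r$.

Luo, Han and Zhang [6] bounded $\|\hat A_r-A\|_q$ by a constant times $\|E_r\|_q$. They showed that this constant is at least $(2^q+1)^{1/q}$ for the truncated SVD, and at least $2^{1/q-1}$ for any estimator. Qi, Wang and Shao [9] proved that
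$$\|\hat A_r-A\|_{(k)}\le 3\|E_r\|_{(k)},\tag{1.1}$$
and gave a lower bound with constant $1/2$ for any estimator. These results settle the order of the error. For random noise, shrinking the singular values is known to improve on truncation [3, 7]. Koltchinskii et al. [5] obtained deterministic Frobenius bounds for soft thresholding, provided that the threshold is chosen to dominate the spectral norm of the noise.

A useful feature of (1.1) is that the estimator needs no information about $E$. This paper asks for the smallest constant available to any estimator with this feature, that is, to any function of $\hat A$ and $r$.

To describe the answer, for $\sigma>1$, $|s|\le1$ and $w\in\mathbb R$ let
$$f(\sigma,s,w)=4+(w-s)^2+4(w-s)\frac{\sigma s-1}{\sigma-s}.$$
With $\mathcal D=\{(\sigma,s,w):\sigma>1,\ |s|\le1,\ 1/\sigma\le w\le1\}$, define
$$\kappa=\sup_{\mathcal D}\ \min\Big\{\frac{1-w}{\sigma},\ \sqrt{f(\sigma,s,w)}-2\Big\}.\tag{1.2}$$
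At the point $(10/3,\,0.47,\,0.753)$ we have $(1-w)/\sigma=0.0741$ and $f>4.304$, so $\kappa>0.074$. Section 4 shows that $\kappa\le0.075$.

We begin with the upper bound.

**Theorem 1.1.** *Let $\hat A=A+E$ with $\operatorname{rank}(A)\le r$, and put*
$$\tilde A^{F}=\sum_{i=1}^r\min\{\hat\sigma_i,\ (1+\kappa)\hat\sigma_i-\hat\sigma_{r+1}\}\,\hat u_i\hat v_i^T .$$
*Then, for every $k$,*
$$\|\tilde A^F-A\|_{(k)}\le(2+\kappa)\,(k\wedge r)\,\|E\|.$$

**Remark 1.1.** This rule is the firm thresholding of Gao and Bruce [2], which was applied to singular values in [8]. Here both of its thresholds are fixed multiples of $\hat\sigma_{r+1}$. For the truncated SVD, the corresponding constant is 3 when $2r\le k\le d_1\wedge d_2$, by the example in [6, Theorem 3].

The next theorem shows that $2+\kappa$ is exact.

**Theorem 1.2.** *If $3r\le k\le d_1\wedge d_2$, then*
$$\inf_{\tilde A}\ \sup_{\operatorname{rank}(A)=r,\ E\ne0}\ \frac{\|\tilde A-A\|_{(k)}}{r\|E\|}=2+\kappa,$$
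*where the infimum is over all functions $\tilde A$ of $\hat A=A+E$, with no restriction on their rank.*

**Remark 1.2.** If $A$ and $E$ are diagonal, the constant 2 is attainable by soft thresholding at $\tau=\hat\sigma_{r+1}$. Indeed, the error is at most $\|E\|+\tau$ at each of the $r$ nonzero entries of $A$. At most $r$ other entries survive, each of size at most $\|E\|-\tau$. The excess $\kappa$ is therefore caused by the rotation of singular vectors. Some restriction on $k$ is also needed, since $\hat A$ itself has error at most $k\|E\|$.

Section 3 returns to the finer measure of noise in (1.1). There we construct a second estimator $\tilde A^S$, again depending only on $\hat A$ and $r$, for which
$$\|\tilde A^S-A\|_{(k)}\le\tfrac52\|E_r\|_{(k)}\quad(k\ge1),\qquad \|\tilde A^S-A\|_q\le2\|E_r\|_q\quad(q\ge2).$$
For finite $q\geq 2$, the constant 2 is the best dimension-free constant. We do not claim that $5/2$ is optimal.

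## 2. Proofs

We use standard facts on singular values and majorization from [1]. In particular, Weyl's inequality gives $\hat\sigma_{r+j}\le\sigma_j(E)$. Writing $|\cdot|$ for Euclidean length, we also have
$$\|M\|_*\le\sum_i|\text{row } i\text{ of }M|.\tag{2.1}$$

In proving upper bounds, we may apply orthogonal transformations and append zero rows and columns. We therefore take $\hat A=Y=\operatorname{diag}(y_1,\dots,y_d)$ with $y_i=\hat\sigma_i$ and $d>2r$. Let $P$ be an orthogonal projection of rank $r$ with $A=AP$, and let $Q=I-P$. For any $X$, and with $W=Y-X$,
$$YQ=EQ,\qquad X-A=EP+XQ-WP.\tag{2.2}$$

### 2.1. Auxiliary lemmas

For fixed $\sigma>1$, the map $s\mapsto c=(\sigma s-1)/(\sigma-s)$ is a bijection of $[-1,1]$, and
$$(\sigma+c)(s-c)=1-c^2,\qquad f(\sigma,s,w)=(w-s+2c)^2+4(1-c^2).\tag{2.3}$$

**Lemma 2.1.** *(i) If $(\sigma,s,w)\in\mathcal D$ and $f(\sigma,s,w)>4$, then $s<w$ and $f(\sigma,s,\cdot)$ is increasing on $[w,\infty)$.*

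*(ii) If $\sigma>1$ and $2/(3\sigma^2-1)\le w\le1-\kappa\sigma$, then $f(\sigma,s,w)\le(2+\kappa)^2$ for all $|s|\le1$.*

*Proof.* Put $\delta=s-w$, so that $f-4=\delta^2-4c\delta$.

(i) If $s\ge w\ge1/\sigma$, then $c\ge s-1/\sigma\ge\delta\ge0$, and hence $f\le4$. Thus $s<w$. The function $f(\sigma,s,\cdot)$ is convex and equals 4 at $s$, which gives the monotonicity.

(ii) Suppose first that $w>1/\sigma$. For $1/\sigma\le w'<w$ we have $(1-w')/\sigma>\kappa$, so (1.2) gives $f(\sigma,s,w')\le(2+\kappa)^2$. Now let $w'\to w$.

Suppose next that $w\le1/\sigma$. If $\delta<0$, then $-c\ge|\delta|/2$ and $f\le4$. So let $\delta\ge0$, and put $p=1-\sigma w$ and $x=\sigma-w$. The hypothesis gives
$$0\le p\le\frac{(3\sigma+1)(\sigma-1)}{3\sigma^2-1}.$$
With $t=\sigma-1$,
$$(\sigma+1)(3\sigma^2-1)^2-5(3\sigma+1)^2(\sigma-1)=8-28t+75t^3+54t^4+9t^5 .$$
This is positive, since $4+4+75t^3\ge31t$ by the arithmetic-geometric mean inequality. Hence $5p^2\le\sigma^2-1$. As $x^2=p^2+(\sigma^2-1)(1-w^2)$, we obtain
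$$L:=4(\sigma^2-1)-x^2\ge\tfrac{14}{5}(\sigma^2-1)>0.$$
The function $c$ is convex in $s$, and its tangent at $s=w$ gives $c\ge-p/x+(\sigma^2-1)\delta/x^2$. Therefore
$$f-4\le\frac{4p\delta}{x}-\frac{L\delta^2}{x^2}\le\frac{4p^2}{L}\le\frac27<4\kappa.\qquad\square$$

The next lemma removes one large singular value by Gaussian elimination, without increasing the noise bound. That such a step preserves contractions is a classical property of linear fractional transformations [10]. Related transformations describe low-rank approximants in [11].

**Lemma 2.2.** *Let $Y=\operatorname{diag}(\sigma,Y')$ with $\sigma>1$, and let $\|Y-A\|\le1$. Then $A=B+\operatorname{diag}(0,A')$, where*
$$\operatorname{rank}(A')=\operatorname{rank}(A)-1,\qquad\|Y'-A'\|\le1.$$
*Moreover, there is $s\in[-1,1]$ such that $\|B-(\sigma-w)e_1e_1^T\|_*\le\sqrt{f(\sigma,s,w)}$ for all $w\le\sigma$.*

*Proof.* Write
$$E=Y-A=\begin{pmatrix}-c&b^T\\a&F\end{pmatrix},\qquad B=\begin{pmatrix}\sigma+c&-b^T\\-a&ab^T/(\sigma+c)\end{pmatrix}.$$
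Here $|c|\le1$, so the pivot $\sigma+c$ is positive. Its Schur complement in $A$ is $A'=Y'-F'$ with $F'=F+ab^T/(\sigma+c)$, and this has rank $\operatorname{rank}(A)-1$.

Given a vector $\xi$, let $\xi_0=b^T\xi/(\sigma+c)$. Then $E$ maps $(\xi_0,\xi)$ to $(\sigma\xi_0,F'\xi)$. Hence
$$|F'\xi|^2\le|\xi|^2-(\sigma^2-1)\xi_0^2,$$
and so $\|F'\|\le1$.

Let $s$ correspond to $c$ as in (2.3). Since $|a|,|b|\le\sqrt{1-c^2}$, there are vectors $a_0,b_0$ of length at most 1 such that
$$B-(\sigma-w)e_1e_1^T=\begin{pmatrix}1&0\\0&a_0\end{pmatrix}\begin{pmatrix}w+c&\sqrt{1-c^2}\\\sqrt{1-c^2}&s-c\end{pmatrix}\begin{pmatrix}1&0\\0&b_0^T\end{pmatrix}.$$
The outer factors are contractions. The middle factor has determinant $(w-\sigma)(s-c)\le0$, so its nuclear norm is the difference of its eigenvalues. By (2.3), this difference is $\sqrt{f(\sigma,s,w)}$. $\square$

**Lemma 2.3.** *Let $P$ be an orthogonal projection of rank $r$ on $\mathbb R^d$, and $Q=I-P$. If $G$ is diagonal with entries in $[0,1]$ and $K=(I-G^2)^{1/2}$, then*
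$$\|GP\|_*=\|[\,G,\ KQ\,]\|_*-(d-r).$$

*Proof.* Write $P=VV^T$ with $V^TV=I_r$. The matrices
$$V^TG^2V=I_r-(KV)^T(KV),\qquad G^2+KQK=I_d-(KV)(KV)^T$$
have the same eigenvalues, apart from $d-r$ additional ones equal to 1. Take the traces of their square roots. $\square$

The last lemma treats the singular values that will not be eliminated.

**Lemma 2.4.** *Let $0<\tau\le1$ and $Y=\operatorname{diag}(y_1,\dots,y_d)$, where $y_i\ge\tau$ for $i\le r$ and $0\le y_j\le\tau$ for $j>r$. Suppose that the numbers $w_i=(\tau-\kappa y_i)_+$ satisfy $(3y_i^2-1)w_i<2$ for $i\le r$. Put*
$$X=\operatorname{diag}(y_1-w_1,\dots,y_r-w_r,0,\dots,0).$$
*If $\operatorname{rank}(A)\le r$ and $\|Y-A\|\le1$, then $\|X-A\|_*\le(2+\kappa)r$.*

*Proof.* We use (2.2) with $E=Y-A$. Put $\gamma=1+\kappa$, so that $\gamma^2>8/7$. Since $\|EP\|_*\le r$, it suffices to show that $\|XQ-WP\|_*\le\gamma r$.

For all $i\le d$, let $x_i,w_i,z_i$ be the diagonal entries of $X,W,Q$. Let $G$ be diagonal with entries $g_i=w_i/(x_i+\tau)\in[0,1]$. Then
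$$XQ-WP=X(Q-GP)-\tau GP.$$
The $i$-th rows of $Q-GP$ and of $[G,KQ]$ both have length $\ell_i=(z_i+g_i^2(1-z_i))^{1/2}$. By (2.1) and Lemma 2.3,
$$\|XQ-WP\|_*\le\sum_{i\le r}\Psi_i-\sum_{j>r}\tau(1-\ell_j),\qquad \Psi_i=\sqrt{(x_i+\tau)^2z_i+w_i^2(1-z_i)}.$$
For $j>r$, we have $\tau(1-\ell_j)\ge(\tau^2-y_j^2)P_{jj}/(2\tau)$ and $P_{jj}\ge\sum_{i\le r}Q_{ij}^2$. Consequently,
$$\|XQ-WP\|_*\le\sum_{i\le r}\Big(\Psi_i-\frac{\Delta_i}{2\tau}\Big),\qquad\Delta_i=\sum_{j>r}(\tau^2-y_j^2)Q_{ij}^2\ge0.\tag{2.4}$$

We show that each summand is at most $\gamma$. Fix $i\le r$ and omit this index. The $i$-th row of $YQ=EQ$ gives $y^2z\le1$. Its $i$-th column gives
$$z=|Qe_i|^2\ge|YQe_i|^2\ge y^2z^2+\tau^2z(1-z)-\Delta,\tag{2.5}$$
where we used $\sum_{j\ne i}Q_{ij}^2=z(1-z)$. Since $x+\tau\le\gamma y$,
$$\Psi^2-\gamma^2\le\rho:=w^2(1-z)-\gamma^2(1-y^2z).$$
If $\rho\le0$, then $\Psi\le\gamma$ and we are done.

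Suppose that $\rho>0$. Then $w>0$, so $\tau=w+\kappa y\ge\gamma w$. Also,
$$y^2z+\tfrac78w^2(1-z)>1.$$
The left side increases with $z$. Because $y^2w<(2+w)/3$, its value at $z=7w/8$ is at most
$$\tfrac78\Big(\tfrac23+\tfrac13w+w^2-\tfrac78w^3\Big)<1.$$
The last inequality holds because the maximum of $w/3+w^2-7w^3/8$ on $w\ge0$, attained at $w=(8+2\sqrt{30})/21$, is less than $0.473<10/21$. It follows that
$$z>7w/8\ge w/\gamma^2\ge w^2/(\gamma\tau).$$
Using $y^2z\le1$, $w\le\tau$ and (2.5), we get
$$\rho\le\frac{w^2}{\tau^2}\Big[\tau^2(1-z)-(1-y^2z)\Big]\le\frac{w^2\Delta}{\tau^2z}\le\frac{\gamma\Delta}{\tau}.$$
Hence $\Psi-\gamma\le(\Psi^2-\gamma^2)/(2\gamma)\le\Delta/(2\tau)$, as required. $\square$

### 2.2. Proof of Theorem 1.1

*Proof.* Put $\tau=y_{r+1}\le\|E\|$ and $w_i=(\tau-\kappa y_i)_+$. Then $\tilde A^F$ has diagonal entries $y_i-w_i$ for $i\le r$, and $\|Y-\tilde A^F\|\le\tau$. Thus $\|\tilde A^F-A\|\le2\|E\|$, which settles $k\le r$.

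For $k>r$ it suffices to bound the nuclear norm. If $\tau=0$, then $\tilde A^F-A=E$ has rank at most $2r$, and the bound is clear. Otherwise, scale so that $\|E\|=1$.

Suppose that an index $i\le r$ satisfies $(3y_i^2-1)w_i\ge2$. Then $0<w_i\le1-\kappa y_i<1$, and so $y_i>1$. Apply Lemma 2.2 at this index. By Lemma 2.1(ii), the part removed from $\tilde A^F-A$ has nuclear norm at most $2+\kappa$. In the remaining problem the rank bound has dropped by one, the noise has norm at most 1, and the other diagonal entries of $Y$ are unchanged.

Repeat this step for all such indices, keeping $\tau$ fixed, and let $m$ be their number. Lemma 2.4 applies to what remains, with $r-m$ in place of $r$. Therefore
$$\|\tilde A^F-A\|_*\le(2+\kappa)m+(2+\kappa)(r-m)=(2+\kappa)r.\qquad\square$$

### 2.3. Proof of Theorem 1.2

*Proof.* By Theorem 1.1, only the lower bound remains. Let $\tilde A$ be an estimator whose ratio is always at most $C$. Fix $(\sigma,s,w)\in\mathcal D$ at which the minimum in (1.2) is a positive number $m$. With $c$ as in (2.3), define
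$$Y=\begin{pmatrix}\sigma&0&0\\0&s&0\\0&0&1\end{pmatrix},\quad A_0=\begin{pmatrix}0&0&0\\0&0&0\\0&0&\sigma+1\end{pmatrix},\quad A_\pm=\begin{pmatrix}\sigma+c&\pm\sqrt{1-c^2}&0\\\pm\sqrt{1-c^2}&s-c&0\\0&0&0\end{pmatrix}.$$
The matrices $A_0,A_+,A_-$ have rank one. Moreover, $\|Y-A_0\|=\sigma$ and the matrices $Y-A_\pm$ are orthogonal.

Let the observation be $Y\otimes I_r$, and consider the three signals $A_0\otimes I_r$ and $A_\pm\otimes I_r$, all padded with zeros. Divide the leading $3r\times3r$ submatrix of $\tilde A$ into $r\times r$ blocks. Let $T$ be the $3\times3$ matrix of their traces divided by $r$. For a $3\times3$ orthogonal matrix $Z$, the padded matrix $Z\otimes I_r$ is a partial isometry of rank $3r\le k$. Pairing it with the errors gives
$$\langle Z,A_0-T\rangle\le C\sigma,\qquad\langle Z,A_\pm-T\rangle\le C.\tag{2.6}$$

Put $w'=\sigma-T_{11}+T_{22}+T_{33}$. Taking $Z=\operatorname{diag}(-1,1,1)$ in the first inequality yields
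$$C\ge2+(1-w')/\sigma.\tag{2.7}$$
For $A_\pm$, take
$$Z_\pm=\begin{pmatrix}\cos\theta&\pm\sin\theta&0\\\pm\sin\theta&-\cos\theta&0\\0&0&\epsilon\end{pmatrix},$$
where $\epsilon\in\{1,-1\}$ satisfies $-\epsilon T_{33}=|T_{33}|$. Averaging the two inequalities cancels the off-diagonal entries of $T$. Maximizing over $\theta$ and using (2.3), we obtain
$$C\ge\sqrt{f(\sigma,s,w'-T_{33})}+|T_{33}|\ge\sqrt{f(\sigma,s,w')}.\tag{2.8}$$
The last step holds because $\sqrt f$ is 1-Lipschitz in its third argument, again by (2.3).

If $w'\le w$, then (2.7) gives $C\ge2+m$. If $w'>w$, then (2.8) and Lemma 2.1(i) give the same bound. Taking the supremum over $\mathcal D$ proves that $C\ge2+\kappa$. $\square$

## 3. Perturbation bounds in terms of $E_r$

If the leading singular values of $E$ decay, then $\|E_r\|_*$ can be much smaller than $r\|E\|$. To take advantage of this, we average $r$ singular values of the observation and set
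$$\lambda=\frac1r\sum_{j=1}^r\hat\sigma_{r+j},\qquad\tilde A^S=\sum_i(\hat\sigma_i-\lambda)_+\,\hat u_i\hat v_i^T.$$
Since $\lambda\ge\hat\sigma_{2r}$, this estimator has rank at most $2r$.

### 3.1. Upper bounds

**Theorem 3.1.** *Let $\hat A=A+E$ with $\operatorname{rank}(A)\le r$. Then*
$$\|\tilde A^S-A\|_q\le2\|E_r\|_q\qquad(2\le q\le\infty),\tag{3.1}$$
$$\|\tilde A^S-A\|_{(k)}\le\tfrac52\|E_r\|_{(k)}\qquad(k\ge1).\tag{3.2}$$

*Proof.* Write $X=\tilde A^S$, $D=X-A=E-W$ and $\varepsilon_j=\sigma_j(E)$. Weyl's inequality gives
$$\|W\|\le\lambda\le\frac1k\sum_{j\le k}\varepsilon_j\qquad(k\le r).$$
By the triangle inequality, for $k\le r$,
$$\sum_{j\le k}\sigma_j(D)\le2\sum_{j\le k}\varepsilon_j,\qquad\sum_{j\le k}\sigma_j^2(D)\le4\sum_{j\le k}\varepsilon_j^2.\tag{3.3}$$

*Step 1: the Schatten norms.* We adapt the usual subgradient argument for nuclear norm penalties (compare [4, 5]). Let $A=U\Sigma V^T$ be a compact SVD. For a matrix $M$, write $M^\perp=(I-UU^T)M(I-VV^T)$ and $M^\circ=M-M^\perp$. Since $\langle W,X\rangle=\lambda\|X\|_*$ and $\|W\|\le\lambda$,
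$$\langle W,D\rangle\ge\lambda(\|X\|_*-\|A\|_*)\ge\lambda\langle UV^T,D\rangle+\lambda\|D^\perp\|_*.$$
The matrix $D^\perp=X^\perp$ has rank at most $2r$. Von Neumann's trace inequality therefore gives
$$\|D\|_2^2=\langle D,E-W\rangle\le\langle D^\circ,E^\circ-\lambda UV^T\rangle+\sum_{j\le2r}\sigma_j(D^\perp)(\varepsilon_j-\lambda)_+.$$
Furthermore,
$$\|E^\circ-\lambda UV^T\|_2^2=\|U^TE\|_2^2+\|EV\|_2^2-\|U^TEV+\lambda I\|_2^2+2\lambda^2\operatorname{rank}(A).$$
By the Cauchy–Schwarz inequality,
$$\|D\|_2^2\le2\sum_{j\le r}\varepsilon_j^2+2r\lambda^2+2\sum_{j\le r}(\varepsilon_j-\lambda)^2=4\|E_r\|_2^2-4\lambda\Big(\sum_{j\le r}\varepsilon_j-r\lambda\Big)\le4\|E_r\|_2^2 .$$
Together with (3.3), this shows that $(\sigma_j^2(D))$ is weakly majorized by $(4\sigma_j^2(E_r))$, which implies (3.1).

*Step 2: a decomposition for the nuclear norm.* By (3.3), it remains to prove $\|D\|_*\le\frac52\|E_r\|_*$. If $\lambda=0$, then $D=E$ has rank at most $2r$ and this is clear. Assume $\lambda>0$.

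Let $\phi=\varepsilon_r$ and $\psi=\sqrt{\phi^2+\lambda^2}$. Cutting the singular values of $E$ at $\phi$ gives
$$E=E'+E'',\qquad\|E'\|\le\phi,\qquad\|E_r\|_*=r\phi+\|E''\|_*.$$
Let $G$ be diagonal with entries $g_i=\lambda/\max\{y_i,\lambda\}$, and put $H=I-G$ and $K=(I-G^2)^{1/2}$. Then $X=HY$, $HW=\lambda H$ and $\lambda K=GKY$. Thus (2.2) becomes
$$D=EP+H(YQ-\lambda P)-WGP,$$
and Lemma 2.3 gives
$$\|WGP\|_*\le\lambda\|GP\|_*=\|G[\lambda I,KYQ]\|_*-\lambda(d-r).$$
Let $J$ be the coordinate projection onto $\{i:y_i>\psi\}$, and put $B=YQ-JE''Q$. The triangle inequality yields
$$\|D\|_*\le r\phi+R+\|H(B-\lambda P)\|_*+\|G[\lambda I,KB]\|_*-\lambda(d-r),\tag{3.4}$$
where $R=\|E''P+HJE''Q\|_*+\|GKJE''Q\|_*$.

If $y_i>\psi$, the $i$-th row of $B$ is that of $E'Q$ and has length at most $\phi$. Otherwise it has length $y_i\sqrt{Q_{ii}}$. Since $BP=0$, for $y_i>\lambda$ the $i$-th rows of both $B-\lambda P$ and $[\lambda I,KB]$ have length at most $y_i\wedge\psi$. For $y_i\le\lambda$, we have $H_{ii}=K_{ii}=0$. Now (2.1), (3.4) and $G+H=I$ give
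$$\|D\|_*\le r\phi+R+r\psi+\sum_{j=1}^r\big((y_{r+j}\wedge\psi)-\lambda\big)_+.\tag{3.5}$$

*Step 3: the bound $R\le\frac32\|E''\|_*$.* By the SVD of $E''$, it suffices to treat a matrix $\xi\eta^T$ with unit vectors $\xi,\eta$. Put
$$t=|Q\eta|,\quad L=HJ,\quad\mu=\xi^TL\xi,\quad v=L\xi-\mu\xi,\quad\zeta=GKJ\xi.$$
Since $g^2(1-g^2)\le2g(1-g)$ on $[0,1]$, we have $|\zeta|^2\le2\xi^T(L-L^2)\xi$. Hence $|v|^2+\frac12|\zeta|^2\le\mu(1-\mu)$, and so $|v|+|\zeta|\le\sqrt{3\mu(1-\mu)}$.

The first matrix in $R$ is $\xi(P\eta+\mu Q\eta)^T+v(Q\eta)^T$. Therefore
$$R\le\sqrt{1-t^2+\mu^2t^2}+t\sqrt{3\mu(1-\mu)}\le\sqrt{2+2t^2(1-\mu)(2\mu-1)}\le\tfrac32 .$$

*Step 4: a scalar inequality.* Weyl's inequality gives $\|E''\|_*\ge\sum_{j\le r}(y_{r+j}-\phi)_+$. Define
$$\chi(s)=\big((s\wedge\psi)-\lambda\big)_+-(s-\phi)_+,\qquad s\ge0.$$
In view of (3.5) and Step 3, it suffices to prove
$$\psi+\frac1r\sum_{j=1}^r\chi(y_{r+j})\le\tfrac32\phi.\tag{3.6}$$
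Recall that the numbers $y_{r+j}$ have mean $\lambda$.

If $\phi\ge\lambda$, then $\chi(s)\le(1-\lambda/\phi)s$ and $\psi\le\phi+\lambda^2/(2\phi)$. The left side of (3.6) is then at most $\phi+\lambda-\lambda^2/(2\phi)\le\frac32\phi$.

If $\phi<\lambda$, put $\beta=(\lambda-\phi)/(\psi-\phi)\in(0,1]$. The function $\chi$ vanishes on $[0,\phi]$, is convex on $[\phi,\psi]$ with $\chi(\psi)=\phi-\lambda$, and has slope $-1$ afterwards. Hence $\chi(s)\le-\beta(s-\phi)$ for all $s\ge0$. The left side of (3.6) is thus at most
$$\psi-\frac{(\lambda-\phi)^2}{\psi-\phi}=\frac32\phi-\frac{\phi\,(5\psi-3\phi-4\lambda)}{2(\psi-\phi)}\le\frac32\phi,$$
because $3\phi+4\lambda\le5\psi$. This proves (3.2). $\square$

**Remark 3.1.** By Ky Fan's dominance theorem, (3.2) holds for every unitarily invariant norm.

### 3.2. Lower bounds

The constant in (3.1) cannot be lowered uniformly in the dimensions, even if the noise level is known.

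**Theorem 3.2.** *Let $2\le q<\infty$, $t>0$ and $n=d_1\wedge d_2>r$. For the class $\mathcal F=\{(A,E):\operatorname{rank}(A)=r,\ \|E_r\|_q\le t\}$,*
$$\frac{2t}{1+(r/(n-r))^{1/q}}\le\inf_{\tilde A}\sup_{(A,E)\in\mathcal F}\|\tilde A-A\|_q\le2t.$$

*Proof.* The upper bound follows from (3.1). For the lower bound, let $\theta=tr^{-1/q}$ and let $\hat A$ be $\theta I_n$, padded with zeros. Choose the $r$ diagonal entries of $\tilde A$ of smallest absolute value, and let $x$ be the largest of these absolute values. Let $A$ equal $2\theta$ in these $r$ positions and zero elsewhere.

All $n$ singular values of $E=\hat A-A$ equal $\theta$, so $(A,E)\in\mathcal F$. The Schatten norm dominates the $\ell_q$ norm of the diagonal. Hence
$$\|\tilde A-A\|_q\ge\max\{r^{1/q}(2\theta-x),\ (n-r)^{1/q}x\}.$$
Minimizing the right side over $x$ gives the result. $\square$

**Remark 3.2.** Since $\|E_r\|_{(k)}\le r\|E\|$, Theorem 1.2 also bounds from below the constant that any estimator can have in (1.1). For $3r\le k\le d_1\wedge d_2$, the best such constant lies in $[2+\kappa,\,5/2]$. For $r=1$ the two measures of noise coincide, and it equals $2+\kappa$.

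## 4. Numerical evaluation of the constant

The proofs above use only the lower estimate $\kappa>0.074$. We now verify the upper estimate.

**Proposition 4.1.** *The constant in (1.2) satisfies $\kappa\le0.075$.*

*Proof.* Suppose that the minimum in (1.2) exceeds $0.075$ at some point of $\mathcal D$. By Lemma 2.1(i), we may increase $w$ to $1-0.075\sigma$ and still have $s<w$ and $f>4+\beta$, where $\beta=2.075^2-4=0.305625$. The condition $\sigma w\ge1$ implies $1.08<\sigma<13$.

Put $x=\sigma-w=1.075\sigma-1$ and $\delta=w-s\in(0,2]$. Then $f>4+\beta$ is equivalent to
$$4\sigma w-4-\beta>\frac{\beta x}{\delta}+(4\sigma-x-\delta)\delta.\tag{4.1}$$
The right side increases on $0.4\le\delta\le2$, because its derivative is concave and positive at both endpoints. By the arithmetic-geometric mean inequality on $(0,0.4]$, it is therefore at least $2\sqrt{\beta x(4\sigma-x-0.4)}$ throughout $(0,2]$.

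On the other hand, expanding in powers of $\sigma$ and comparing coefficients gives
$$\begin{aligned}4\beta x(4\sigma-x-0.4)-(4\sigma w-4-\beta)^2&\ge-0.09\sigma^4+2.4\sigma^3-14.74\sigma^2+31.6\sigma-\tfrac{58}{3}\\&=\big(\sigma-\tfrac{10}3\big)^2(1.8\sigma-0.09\sigma^2-1.74).\end{aligned}$$
This is nonnegative for $1.08<\sigma<13$, contradicting (4.1). $\square$

## 5. Conclusions

When the rank is known and the spectral norm of the noise is not, the best Ky Fan error bound for $3r\le k\le d_1\wedge d_2$ is exactly $(2+\kappa)r\|E\|$, with $2.074<2+\kappa\le2.075$. It is attained by a rank-$r$ estimator that needs only one more singular value than the truncated SVD. For bounds in terms of $E_r$, a data-driven soft thresholding lowers the Ky Fan constant from 3 to $5/2$. It also attains the optimal dimension-free constant 2 under the Schatten-$q$ norms with $2\le q<\infty$.

We have not determined the best constant in (1.1) over all estimators when $r\ge2$. In particular, we do not know whether it is again $2+\kappa$ for $k\ge3r$.
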